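\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\K{\mathbb{K}}
\newcommand\la{\lambda}
\newcommand{\Prel}{P^{\mathrm{rel}}}
\newcommand{\Drel}{D^{\mathrm{rel}}}
\newcommand{\oV}{\overline V}
\newcommand{\vs}{\mathsf s}
\newcommand{\vb}{\mathsf b}
\newcommand{\vx}{\mathsf x}
\newcommand{\vy}{\mathsf y}
\newcommand{\vz}{\mathsf z}
\newcommand{\vu}{\mathsf u}
\newcommand{\vd}{\mathsf d}
\renewcommand\phi{\varphi}
\renewcommand\rho{\varrho}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{On the Duality Gap for Polyhedral Transport Costs:\\ Finite Reduction and Arithmetical Values}
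\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

In the last section of \cite{BLS10}, Beiglb\"ock, L\'eonard and Schachermayer refute their own conjecture that the value $P$ of a Monge--Kantorovich problem always equals the relaxed dual value $\Drel$. The latter is defined by imposing the dual constraint only almost surely under the transport plans of finite cost. Their counterexample is assembled from infinitely many pieces. We study the costs which, like a finite linear program, are described by finitely many linear conditions. A cost on $[0,1]^d\times[0,1]^d$ is called \emph{polyhedral} if it is constant on each of finitely many relatively open polytopes and infinite elsewhere. Such a cost need not be lower semi-continuous, and $P$ may exceed the usual dual value $D$. Section 2 reviews what is known and states the results, which fall into two parts.

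\medskip

The first part, section 3, is an exact duality theorem. For polyhedral costs and absolutely continuous marginals the conjecture $\Drel=P$ is true. We also identify the constraints which have to be dropped from the dual problem. They are found by iterating one simple reduction, each round of which refers to a compact convex problem. In dimension $d$ the gap is closed after $d$ rounds, however many polytopes there are, and $d-1$ rounds do not always suffice.

\medskip

The second part, section 4, determines the possible values. For rational polyhedral costs and Lebesgue marginals, a pair $0\le a\le b<\infty$ occurs as $(D,P)$ in some dimension if and only if $a$ is lower semicomputable and $b$ is arithmetical, i.e.\ definable in first order arithmetic. Over all dimensions, the question whether such a cost has a duality gap is Turing equivalent to the full first order theory of $(\N,+,\cdot)$. In each fixed dimension it is arithmetical. The upper bounds come from the duality theorem. For the lower bounds we show that one additional dimension can evaluate one additional quantifier.

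\section{The polyhedral case}

Throughout, $X=Y=[0,1]^d$, and $\mu,\nu$ are probability measures which are absolutely continuous with respect to Lebesgue measure $\la$. Let $\Pi(\mu,\nu)$ be the set of transport plans. For a Borel cost $c:X\times Y\to[0,\infty]$ a plan is \emph{finite} if $\int c\,d\pi<\infty$, and
$$P=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,\qquad
D=\sup\Big\{\int\phi\,d\mu+\int\psi\,d\nu:\ \phi(x)+\psi(y)\le c(x,y)\Big\}.$$
Here $\phi,\psi$ are integrable Borel functions with values in $[-\infty,\infty)$. If the constraint is required only $\pi$-almost surely for each finite plan $\pi$, the supremum is denoted by $\Drel$. One has $D\le\Drel\le P$. We write $P(c)$ and $D(c)$ when the cost varies. Three questions will concern us.

\medskip
{\bf (R)} Is $\Drel=P$, and if so, which constraints have to be dropped?

\smallskip
{\bf (V)} Which numbers are values of problems with finitely many rational data?

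\smallskip
{\bf (DG)} Can one tell from these data whether $P=D$?
\medskip

Kellerer \cite{Kel84} proved $P=D$ for lower semi-continuous costs and for bounded Borel costs. The same holds if $c$ is finite $\mu\otimes\nu$-almost surely \cite{BS11}. In general one has to change the primal problem, either by rectifying the cost \cite{BP12} or as follows. Let $P^\eps$ be the infimum of $\int c\,d\pi$ over the measures $\pi$ of mass at least $1-\eps$ whose marginals are at most $\mu$ and $\nu$. Then, for every Borel cost,
\begin{equation}\label{rel}
D=\Prel:=\lim_{\eps\to0}P^\eps,
\end{equation}
the value $\infty$ included \cite[Theorem 1.2]{BLS12}. This is the only result on optimal transport which we use.

Concerning (R), it is remarked in \cite{BLS12} that $\Drel=P$ when $\{c=\infty\}$ is closed, while \cite[Section 4]{BLS10} shows that the identity fails in general. Relaxed dual problems of this kind have since become central in martingale transport \cite{BNT17,DM18}. Concerning (V) and (DG), it is known that discrete transport with succinctly given marginals is \#P-hard \cite{TSKN}, that dual optimizers may fail to depend computably on real input data \cite{LBK23}, and that for a Borel cost the value may fail to be a Borel function of the marginals \cite{Ton26}.

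\begin{definition}
A \emph{cell} is the relative interior of a convex polytope in $X\times Y$. A cost $c$ is \emph{polyhedral} if there are finitely many disjoint cells $V$ and constants $c_V\in[0,\infty)$ such that $c=c_V$ on $V$, and $c=\infty$ outside of these cells. It is \emph{rational} if the $c_V$ and the vertices of the polytopes are rational.
\end{definition}

If a finite measure $\sigma$ on $X\times Y$ has absolutely continuous marginals, we write $X(\sigma)$ and $Y(\sigma)$ for the sets where their Lebesgue densities are positive. Inclusions between subsets of $X$, or of $Y$, are meant modulo Lebesgue null sets.

We now describe the reduction. Put $X^0_V=X$ and $Y^0_V=Y$. Given Borel sets $X^k_V$ and $Y^k_V$, let $\Pi_k$ be the set of families $\gamma=(\gamma_V)_V$ of positive measures such that
$$\gamma_V\text{ is concentrated on }\oV\cap(X^k_V\times Y^k_V)\quad\text{and}\quad\sum_V\gamma_V\in\Pi(\mu,\nu).$$
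The restriction to $X^k_V\times Y^k_V$ says that the marginals of $\gamma_V$ are at most $\mu|_{X^k_V}$ and $\nu|_{Y^k_V}$. Hence $\Pi_k$ is convex and weakly compact. Define
$$P_k=\min_{\gamma\in\Pi_k}\sum_Vc_V\|\gamma_V\|,\qquad
X^{k+1}_V=\bigcup_{\gamma\in\Pi_k}X(\gamma_V|_V),\qquad
Y^{k+1}_V=\bigcup_{\gamma\in\Pi_k}Y(\gamma_V|_V),$$
where $\min\emptyset=\infty$ and the unions are essential unions. Thus a point may go on using the closure of a cell only if, in the previous round, it was able to use the cell itself. The sets $X^k_V$, $Y^k_V$ and $\Pi_k$ decrease with $k$. Finally, let $c_k$ be the cost which equals $c_V$ on $V\cap(X^k_V\times Y^k_V)$ and $\infty$ elsewhere.

\begin{theorem}\label{T1}
Let $c$ be a polyhedral cost on $[0,1]^d\times[0,1]^d$, and let $\mu,\nu$ be absolutely continuous. Then each $c_k$ agrees with $c$ almost surely under every finite plan, $D(c_k)=P_k$, and
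$$D=P_0\le P_1\le\dots\le P_d=\Drel=P.$$
In particular, a finite plan exists if and only if $\Pi_d\ne\emptyset$. The identity $\Drel=P$ persists if the constants $c_V$ are replaced by uniformly continuous functions $V\to[0,\infty)$.
\end{theorem}

The last assertion covers, for instance, the quadratic cost restricted to any finite Boolean combination of half-spaces. The passage from $\Pi_k$ to $\Pi_{k+1}$ is a facial reduction in the spirit of Borwein and Wolkowicz \cite{BW81}. Inductions on the dimension of the pieces into which a transport problem decomposes go back to Sudakov \cite{Sud79}; for norms and convex costs see \cite{BD18,BB16}. In our setting the pieces may be dense in the cube, so that their dimension has to be defined differently.

\begin{example}
The number $d$ cannot be lowered. Let $\mu=\nu=\la$, and on the open cubes let $c=0$ on
$$V_j=\{x_i=y_i\text{ for }i<j,\ x_j<y_j\},\qquad j=1,\dots,d,$$
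$c=1$ on the diagonal, and $c=\infty$ elsewhere. Then $P_{d-1}=0$ and $P=1$.
\end{example}

For $d=1$ this is essentially \cite[Example 2.5]{Kel84}. Comparing the means of the coordinates one after the other shows that the only finite plan is the diagonal one. On the other hand $X^k_{V_j}=X$ and $Y^k_{V_j}=Y$ for $j>k$, by induction on $k$. Indeed, for $j>k+1$ consider the plan which keeps the first $j-1$ coordinates and chooses the others independently. Its part outside of $V_j$ may be assigned to $\oV_{j-1}$, and this gives an element of $\Pi_k$. Hence in $\Pi_{d-1}$ the diagonal plan may be assigned to $\oV_d$, at cost zero.

\medskip

We turn to (V) and (DG). For $O\subseteq\N$, a number $a\in[0,\infty]$ is \emph{lower semicomputable from $O$} if an algorithm with oracle $O$ enumerates the rationals below $a$. The oracle is omitted if it is empty. Let $\emptyset^{(n)}$ be the $n$-th iterate of the halting problem. A real is \emph{arithmetical} if it is computable from some $\emptyset^{(n)}$. We refer to \cite{Rog67,ZW01} for these notions.

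\begin{theorem}\label{T2}
Let $\mu=\nu=\la$.
\begin{enumerate}
\item For a rational polyhedral cost in dimension $d$, the value $D$ is lower semicomputable and $P$ is lower semicomputable from $\emptyset^{(2d)}$, uniformly in the cost.
\item Let $0\le a\le b<\infty$, where $a$ is lower semicomputable and $b$ is computable from $\emptyset^{(n)}$, $n\ge1$. Then there is a rational polyhedral cost in dimension $n+7$ with $D=a$ and $P=b$.
\end{enumerate}
In particular, the finite primal values of rational polyhedral costs are exactly the non-negative arithmetical reals.
\end{theorem}

\begin{theorem}\label{T3}
For rational polyhedral costs of arbitrary dimension and $\mu=\nu=\la$, each of the problems ``$P=D$?'' and ``$P<\infty$?'' is Turing equivalent to the set of true sentences of first order arithmetic. In any fixed dimension both problems are arithmetical.
\end{theorem}

By Tarski's theorem on the undefinability of truth, no dual problem whose value is given by a single arithmetical formula in the data can therefore equal $P$ in all dimensions. Characterizations of numerical invariants by their degree of computability have a model in \cite{HM10}. That the dimension of a piecewise linear system can be traded for quantifiers was discovered by Asarin and Maler \cite{AM98} for reachability problems, by a different mechanism. We do not determine the exact level reached in a given dimension, and we make no claim about curved cells or singular marginals.

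\section{A reduction of the cost function}

Fix a countable field $\K\subseteq\R$ containing the coordinates of the vertices of all cells of $c$. Each $\oV$ is the disjoint union of its relatively open faces, which are again cells. Call a cell \emph{essential} if its affine hull projects onto both factors $\R^d$. The other cells carry no measure with absolutely continuous marginals, and we ignore them. The affine hull of an essential cell $V$ has the form
$$L_V=\{(x,y):px=qy\},$$
where $p,q:\R^d\to\R^m$ are affine surjections defined over $\K$. Let $E_V$ and $F_V$ be the kernels of their linear parts. A \emph{box} of $V$ is a set $L_V\cap(I\times J)\subseteq V$, where $I,J$ are open rational cubes. The boxes cover $V$. We use three elementary facts.

\begin{description}
\item[(F1)] If $u$ is a Borel function on $\R^d$ and $v\in\R^d$, then $u(\cdot+sv)\to u$ locally in measure as $s\to0$.
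\item[(F2)] Let $\sigma$ be a measure on $\oV$ with absolutely continuous marginals. For $\sigma$-almost every $(x,y)$ there are $v\in E_V\cap\K^d$ and $w\in F_V\cap\K^d$ such that $(x+sv,y+sw)\in V$ for $0<s\le1$.
\item[(F3)] If $R=L_V\cap(I\times J)$ is a box and $\mu',\nu'$ are finite measures on $I,J$ with $p_\#\mu'=q_\#\nu'$, then some measure on $R$ has the marginals $\mu',\nu'$.
\end{description}

For (F2), note that the image of $V$ under $(x,y)\mapsto px$ is open and convex, so its boundary is a null set. Hence almost every fibre $(x,y)+E_V\times F_V$ meets $V$ in a non-empty relatively open set, and convexity gives the claim. For (F3), take the coupling which is conditionally independent given $px=qy$.

\begin{lemma}\label{Ldual}
$D(c_k)=P_k$ for every $k$.
\end{lemma}

\begin{proof}
Suppose that $D(c_k)<\infty$. By \eqref{rel} there are partial plans $\pi_n$ whose masses tend to $1$ and whose $c_k$-costs tend to $D(c_k)$. A weak cluster point of the families $(\pi_n|_V)_V$ belongs to $\Pi_k$ and has cost $D(c_k)$. Thus $P_k\le D(c_k)$.

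Conversely, let $\phi(x)+\psi(y)\le c_k(x,y)$ and $\gamma\in\Pi_k$. Consider the part of $\gamma_V$ on which (F2) holds with a given pair $(v,w)$. Apply (F1) to $\phi,\psi$ and to the indicators of $X^k_V,Y^k_V$. Along a suitable sequence $s\to0$ we obtain, almost everywhere on this part,
$$\phi(x)+\psi(y)=\lim\,[\phi(x+sv)+\psi(y+sw)]\le c_V .$$
Integration yields $D(c_k)\le P_k$.
\end{proof}

The next lemma says that mass on the boundary of a cell can be moved into the cell as soon as the points involved make some use of the cell, however little.

\begin{lemma}\label{Lpush}
Let $\rho$ and $\sigma$ be finite measures on $V$ and $\oV$ respectively, with absolutely continuous marginals. Suppose that $X(\sigma)\subseteq X(\rho)$ and $Y(\sigma)\subseteq Y(\rho)$. Then some measure on $V$ has the same marginals as $\sigma+\rho$.
\end{lemma}

\begin{proof}
We may split $\sigma$ into countably many parts and allot $2^{-n}\rho$ to the $n$-th part. So we may assume that (F2) holds with one pair $(v,w)$, and that the marginal densities $f,g$ of $\sigma$ satisfy
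$$f\le Ch,\qquad g\le Ch'.$$
Here $C$ is a constant, $h$ is the first marginal density of $\rho|_R$, $h'$ is the second marginal density of $\rho|_{R'}$, and $R,R'$ are boxes of $V$.

Let $\sigma_s$ be the translate of $\sigma$ by $s(v,w)$, with marginal densities $f_s,g_s$, and put
$$\tilde\sigma_s=\min\Big(1,\frac{f(x)}{f_s(x)}\Big)\min\Big(1,\frac{g(y)}{g_s(y)}\Big)\,\sigma_s .$$
This measure lives on $V$, its marginal densities are at most $f$ and $g$, and
$$\|\sigma_s-\tilde\sigma_s\|\le\|f_s-f\|_1+\|g_s-g\|_1\to0 .$$
Under the map $z=px=qy$ the measures $\sigma$ and $\sigma_s$ have the same image $\zeta$. The image of $\tilde\sigma_s$ is $\theta_s\zeta$, where $\theta_s\to1$ in $L^1(\zeta)$. Let $\eta=1/(2C)$. For $\zeta$-almost every $z$ let $s(z)$ be the first $s\in\{1,\frac12,\frac13,\dots\}$ with $\theta_s(z)\ge(1+\eta)^{-1}$. Let $\sigma'$ equal $\theta_s(z)^{-1}\tilde\sigma_s$ on the set $\{s(z)=s\}$. Then $\sigma'$ lives on $V$ and has the image $\zeta$. As $z$ is a function of $x$ alone and also of $y$ alone, the marginal densities of $\sigma'$ satisfy $f'\le(1+\eta)f$ and $g'\le(1+\eta)g$.

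The function $\frac12h+f-f'$ is therefore non-negative. It vanishes where $h$ does, and it has the same image under $p$ as $\frac12h$. By (F3) it is the first marginal density of a measure $\rho_1$ on $R$ whose second marginal is that of $\frac12\rho|_R$. Likewise there is $\rho_2$ on $R'$ with the first marginal of $\frac12\rho|_{R'}$ and with second marginal density $\frac12h'+g-g'$. The measure
$$\sigma'+\rho_1+\rho_2+\big(\rho-\tfrac12\rho|_R-\tfrac12\rho|_{R'}\big)$$
has the required marginals.
\end{proof}

\begin{proposition}\label{Pterm}
If $\Pi_d\neq\emptyset$, there is $\gamma^*\in\Pi_0$ such that, for every cell $V$ and every $\gamma\in\Pi_d\cup\{\gamma^*\}$,
$$X(\gamma_V)\subseteq X(\gamma^*_V|_V)\quad\text{and}\quad Y(\gamma_V)\subseteq Y(\gamma^*_V|_V).$$
\end{proposition}

Before proving this, let us see how it implies the theorem.

\begin{proof}[Proof of Theorem \ref{T1}]
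If $\pi$ is a finite plan, then $(\pi|_V)_V\in\Pi_k$ for all $k$, by induction. Hence $c_k=c$ holds $\pi$-almost surely. Lemma \ref{Ldual} now gives
$$D=P_0\le\dots\le P_d=D(c_d)\le\Drel\le P.$$
It remains to show $P\le P_d$, and we may assume $\Pi_d\neq\emptyset$. Let $\gamma\in\Pi_d$ be a minimizer and $0<\eps<1$. In each cell apply Lemma \ref{Lpush} to
$$\rho=\eps\gamma^*_V|_V,\qquad\sigma=(1-\eps)\gamma_V+\eps\gamma^*_V|_{\oV\setminus V}.$$
The resulting measures add up to a transport plan of cost at most $(1-\eps)P_d+\eps\max_Vc_V$. Now let $\eps\to0$.

For the last assertion, subdivide the cells by a fine grid. This approximates the cost uniformly by polyhedral costs with the same finite plans. A uniform change by $\eps$ alters $P$ and $\Drel$ by at most $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pterm}]
We attach to each point and each round a dimension, and show that the reduction has finished wherever this dimension fails to drop.

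Regard $X$ and $Y$ as subsets of two disjoint copies of $\R^d$. By a \emph{map} we mean an affine bijection $\tau$ from the first copy to the second which is defined over $\K$. For $0\le k\le d$ let $C^k_{V,\tau}$ be the essential union of the sets $X(\gamma_V|_{\operatorname{graph}\tau})$, $\gamma\in\Pi_k$. There are countably many maps, and $\Pi_k$ is stable under countable convex combinations. So a single $\gamma^k\in\Pi_k$ attains all these unions, as well as the unions defining $X^{k+1}_V$ and $Y^{k+1}_V$.

Let $\sim_k$ be the equivalence relation generated by the pairs $(x,\tau x)$ with $x\in C^k_{V,\tau}$. Its classes are countable, and the saturation of a null set is null. We may thus discard null sets freely, and assume that $\sim_{k+1}$ is contained in $\sim_k$. Each statement about $X$ below has a mirror image about $Y$, with the same proof.

\medskip\noindent{\bf Step 1: cycles.} \emph{Let $\tau$ be a map and $C\subseteq X^k_V\cap\tau^{-1}Y^k_V$. If $(x,\tau x)\in V$ and $x\sim_k\tau x$ for all $x\in C$, then $C\subseteq X^{k+1}_V$.}

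For $x\in C$ there is a chain $x=x_0,y_0,x_1,\dots,x_N,y_N=\tau x$ in which all $(x_i,y_i)$ and $(x_{i+1},y_i)$ are generating pairs. After splitting $C$ into countably many parts we may assume that $N$, the cells and the maps along the chain do not depend on $x$. We may also assume that the densities of $\gamma^k$ on these pieces of graphs are bounded away from zero. The signed measure
$$\int_C\Big[\delta_{(x,\tau x)}-\sum_{i=0}^N\delta_{(x_i,y_i)}+\sum_{i=0}^{N-1}\delta_{(x_{i+1},y_i)}\Big]dx$$
has vanishing marginals. Assign its first term to $V$ and the other terms to their cells, and add $\eps$ times the result to $\gamma^k$. For small $\eps$ the negative terms are dominated by $\gamma^k$. We obtain $\gamma\in\Pi_k$ with $C\subseteq X(\gamma_V|_V)$.

\medskip\noindent{\bf Step 2: graphs.} \emph{Let $\gamma\in\Pi_k$, and let $\sigma\le\gamma_V$ live on a box of a face $W$ of $V$, where $W=V$ is allowed. For every map $\tau$ with graph in $L_W$ we have $X(\sigma)\cap\tau^{-1}Y(\sigma)\subseteq C^k_{V,\tau}$. These sets cover $X(\sigma)$ as $\tau$ varies.}

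Let $\mu',\nu'$ be the marginals of $\sigma$. Transport $\mu'\wedge(\tau^{-1})_\#\nu'$ by $\tau$, and couple what remains of $\mu'$ and $\nu'$ by (F3). Replacing $\sigma$ by this coupling we stay in $\Pi_k$, which proves the first claim.

Write $L_W=\{px=qy\}$. Completing $p$ and $q$ to affine bijections, we find a map $\tau_0$ with $q\tau_0=p$. The set $Y(\sigma)+(F_W\cap\K^d)$ is invariant under a dense subgroup of $F_W$. Hence it equals $q^{-1}(A)$ modulo null sets, for some Borel set $A$. The measure $p_\#\mu'=q_\#\nu'$ is concentrated on $A$, so that $\tau_0X(\sigma)\subseteq q^{-1}(A)$. The maps $\tau_0+w$, $w\in F_W\cap\K^d$, therefore give the second claim.

As a consequence, if $Z$ is a $\sim_k$-invariant set, then
\begin{equation}\label{inv}
\text{no $\gamma\in\Pi_k$ moves mass between $Z$ and its complement.}
\end{equation}
Otherwise, take for $\sigma$ a non-zero part of this mass which lies in one box.

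\medskip\noindent{\bf Step 3: tangent spaces.} Say that $v\in\K^d$ is \emph{tangent} on a subset $B$ of $X$ or of $Y$ if
$$\la\{x\in B:\ x+sv\not\sim_kx\}\to0\qquad\text{as }s\to0,\ s\in\K.$$
Let $B_v$ be the essential union of these sets; then $v$ is tangent on $B_v$. Put $T_k(x)=\{v:x\in B_v\}$. Clearly $B_{av}=B_v$ for $a\in\K\setminus\{0\}$. By (F1) and transitivity, $B_v\cap B_w\subseteq B_{v+w}$. So $T_k(x)$ is a linear subspace of $\K^d$ for almost every $x$. Moreover $T_k(x)\subseteq T_{k-1}(x)$, where we set $T_{-1}(x)=\K^d$.

Let $C=C^k_{V,\tau}$, and let $\tau'$ be the linear part of $\tau$. If $x$ and $x+sv$ both lie in $C$, they are equivalent exactly when $\tau x$ and $\tau x+s\tau'v$ are. By (F1) it follows that $T_k(\tau x)=\tau'T_k(x)$ almost everywhere on $C$. Hence $\dim T_k$ is a $\sim_k$-invariant function.

We claim that
\begin{equation}\label{tan}
E_V\cap\K^d\subseteq T_{k-1}\ \text{ on }X^k_V,\qquad F_V\cap\K^d\subseteq T_{k-1}\ \text{ on }Y^k_V .
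\end{equation}
This is trivial for $k=0$. For $k\ge1$, Step 2 shows that $X^k_V$ is covered by the sets $C=X(\sigma)\cap\tau^{-1}Y(\sigma)$, where $\sigma$ is the restriction of $\gamma^{k-1}_V$ to a box of $V$ and the graph of $\tau$ lies in $L_V$. For $v\in E_V\cap\K^d$ the graph of $\tau(\cdot-sv)$ lies in $L_V$ too. If $x\in C$ and $x+sv\in X(\sigma)$, Step 2 therefore gives $x+sv\sim_{k-1}\tau x\sim_{k-1}x$. Now (F1) yields \eqref{tan}.

\medskip\noindent{\bf Step 4: where the dimension does not drop.} The set
$$Z_k=\{\dim T_k=\dim T_{k-1}\}\subseteq X\sqcup Y$$
is $\sim_k$-invariant. We show that
\begin{equation}\label{stop}
X(\gamma_V)\cap Z_k\subseteq X^{k+1}_V\qquad\text{for all }\gamma\in\Pi_k .
\end{equation}
By \eqref{inv} and Step 2, the left hand side is covered by countably many sets $C\subseteq Z_k\cap C^k_{V,\tau}$. By (F2), applied to a measure on the graph of $\tau$, we may split them further so that, for one pair $(v,w)$ as in (F2),
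$$(x+sv,\tau x+sw)\in V\qquad\text{for }x\in C,\ 0<s\le1 .$$
We have $C\subseteq X^k_V$ and $\tau C\subseteq Y^k_V$, and $T_k=T_{k-1}$ on both sets. So by \eqref{tan}, $v$ is tangent on $C$ and $w$ is tangent on $\tau C$, with respect to $\sim_k$. Let $C_s$ be the set of $x\in C$ for which
$$x+sv\in X^k_V,\quad\tau x+sw\in Y^k_V,\quad x+sv\sim_kx,\quad\tau x+sw\sim_k\tau x .$$
Then $\la(C\setminus C_s)\to0$ as $s\downarrow0$ in $\K$. Step 1, applied to the map $\tau(\cdot-sv)+sw$, gives $C_s+sv\subseteq X^{k+1}_V$. Letting $s\to0$ we get $C\subseteq X^{k+1}_V$, which proves \eqref{stop}.

\medskip\noindent{\bf Step 5: gluing.} A dimension which starts at $d$ can drop at most $d$ times, so $Z_0,\dots,Z_d$ cover $X\sqcup Y$. The set $Z_k'=Z_k\setminus\bigcup_{j<k}Z_j$ is $\sim_k$-invariant. By \eqref{inv},
$$\gamma^*=\sum_{k=0}^d\gamma^k|_{(X\cap Z'_k)\times(Y\cap Z'_k)}$$
belongs to $\Pi_0$, and $X(\gamma^*_V|_V)\cap Z_k'=X^{k+1}_V\cap Z'_k$. On $Z'_k$ we now apply \eqref{stop}, both to $\gamma^k$ and to the elements of $\Pi_d\subseteq\Pi_k$. This proves the proposition.
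\end{proof}

\section{The values of the primal and the dual problem}

From now on $\mu=\nu=\la$ and all costs are rational. The upper bounds follow from Theorem \ref{T1}.

\begin{proof}[Proof of Theorem \ref{T2} (i)]
Call a set $B\subseteq[0,1]^d$ computable from $O$ if the numbers $\la(B\cap Q)$, for dyadic cubes $Q$, are uniformly computable from $O$. Suppose that all $X^k_V,Y^k_V$ are computable from $O$.

Let $\mathcal U$ be an effectively listed, uniformly dense family of rational piecewise affine continuous functions $[0,1]^d\to[0,1]$. The families $(\gamma_V)_V$ of subprobability measures form a compact metric space in which finite $2^{-n}$-nets can be listed. In this space $\Pi_k$ is cut out by a sequence of inequalities $\Phi\le0$, where the $\Phi$ are Lipschitz functionals computable from $O$. Namely, we require $\int\operatorname{dist}(\cdot,V)\,d\gamma_V\le0$ and test the conditions on the marginals against $\mathcal U$. If such a sequence of inequalities has no solution, then finitely many of them have none, and a fine net reveals this. Hence unsolvability is semi-decidable from $O$. Adding the inequality $\sum c_V\|\gamma_V\|\le a$, for rational $a$, we see that $P_k$ is lower semicomputable from $O$.

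Whether $\Pi_k$ is empty can be decided from the jump $O'$, so suppose that it is not. For an essential cell $V$ let $f^\gamma$ be the first marginal density of $\operatorname{dist}(\cdot,\oV\setminus V)\,\gamma_V$. Then
$$\la(X^{k+1}_V\cap Q)=\sup_{n\in\N}\ \sup_{\gamma\in\Pi_k}\int_Q\min(1,nf^\gamma)\,d\la,$$
and
$$\int_Q\min(1,nf^\gamma)\,d\la=\inf_{u\in\mathcal U}\Big\{\int_Q(1-u)\,d\la+n\int uf^\gamma\,d\la\Big\}.$$
The condition that the last infimum be at least $a$ is again a sequence of inequalities of the above kind. So the supremum over $\gamma$ is computable from $O'$, and $X^{k+1}_V$ is computable from $O''$. The same applies to $Y^{k+1}_V$. By induction $P_k$ is lower semicomputable from $\emptyset^{(2k)}$, uniformly in the cost. Finally, $D=P_0$ and $P=P_d$.
\end{proof}

For the lower bounds we use an intermediate model. Let
$$\Omega=\{0,1\}^\N\times[0,1]^r$$
with its uniform measure $\la_\Omega$. A point of $\Omega$ consists of \emph{digits} $\xi_0,\xi_1,\dots$ and \emph{registers} $t_0,\dots,t_{r-1}$. The following relations on $\Omega$ are called \emph{operations}. Each of them leaves unchanged the coordinates which it does not mention.

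\begin{description}
\item[skip, pay:] nothing changes.
\item[write $a$ at $p$:] $\xi_p$ is set to $a$.
\item[read $a$ at $p$:] possible only if $\xi_p=a$; the new value of $\xi_p$ is arbitrary.
\item[raise $t_i$:] $t_i$ is replaced by any strictly larger value.
\item[reset $t_i$:] $t_i$ is replaced by any value.
\end{description}

A \emph{network} is a countable directed graph, loops allowed, in which each edge carries an operation and each vertex has a \emph{height} in $\N$. For every $h\ge0$ there are two distinguished vertices $\vs_h,\vb_h$ of height $h$, the \emph{ports}. We require that the out-degrees are bounded and that heights change by at most one along an edge. We also require that a vertex of height $h$ has a name of length $O(\log(h+2))$, from which a Turing machine lists the outgoing edges, with their operations and end points, in space $O(\log(h+2))$. A network is given by this machine together with the implied constants.

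A \emph{flow} assigns to each edge $e$ a measure $\sigma_e$ on $\Omega\times\Omega$ concentrated on the operation of $e$, with $\sum_e\|\sigma_e\|<\infty$, subject to two conditions. At each vertex, the first marginals of the outgoing edges and the second marginals of the incoming edges have the same sum, the \emph{throughput}. The throughput of a port of height $h$ is $2^{-h}\la_\Omega$. Since the total mass is finite, the mass entering any set of vertices equals the mass leaving it.

The \emph{cost} of a flow is the total mass on the pay edges. A flow is \emph{moderate} if every vertex of height $h$ has throughput at most $4\cdot2^{-h}\la_\Omega$. \emph{Weak flows} are defined in the same way, except that a raise may leave $t_i$ unchanged.

\begin{proposition}\label{Preal}
From a network with $r$ registers one can compute a rational polyhedral cost in dimension $r+5$ with the following properties.
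\begin{enumerate}
\item Every finite plan gives a flow of at most the same cost.
\item Every moderate flow gives a finite plan of the same cost.
\end{enumerate}
Both assertions remain true with elements of $\Pi_0$ in place of finite plans and weak flows in place of flows.
\end{proposition}

The proof is given at the end of the section. We first build the networks which we need. In all of them every $\vb_h$ carries a skip loop, and so does every $\vs_h$ to which no other edge is assigned. An edge whose operation is not specified is a skip.

The \emph{ladders} at a port of height $h$ consist of vertices $\vu_j,\vd_j$ of height $h+j$, for $j\ge1$, and the edges
$$\text{port}\to\vu_1\to\vu_2\to\cdots,\qquad\cdots\to\vd_2\to\vd_1\to\text{port}.$$

Let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function. The \emph{counter} of $w\in\N$ consists of vertices $\vx_{w,j},\vz_{w,j}$ for $j\ge0$ and $\vy_{w,j}$ for $j\ge1$, all of height $w+j$. Here $\vz_{w,0}=\vs_w$, and $\vy_{w,j}$ may be the port $\vb_{w+j}$. For $j\ge1$ it has four edges, which operate on the digit at $\langle w,j\rangle$:
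\begin{align*}
\vx_{w,j-1}&\to\vx_{w,j}\quad(\text{read }1),&\vx_{w,j-1}&\to\vy_{w,j}\quad(\text{read }0),\\
\vz_{w,j}&\to\vz_{w,j-1}\quad(\text{write }0),&\vy_{w,j}&\to\vz_{w,j-1}\quad(\text{write }1).
\end{align*}
Counters will always be inserted according to the following rules. No other edge operates on these digits. No other edge meets $\vx_{w,j}$ or $\vz_{w,j}$ for $j\ge1$, or leaves $\vx_{w,0}$. After deleting the edges of the counter and forgetting directions, the component $K_j$ of $\vy_{w,j}$ contains no other vertex of the counter.

The next lemma rests on the rigidity which Ambrosio and Pratelli \cite{AP03} obtained from an irrational rotation. Here the rotation is replaced by the dyadic odometer.

\begin{lemma}\label{Lcount}
If a weak flow sends the mass $F$ into $\vx_{w,0}$, then the edge $\vx_{w,j-1}\to\vy_{w,j}$ carries the mass $2^{-j}F$. Conversely, $F\la_\Omega$ can be sent through the counter from $\vx_{w,0}$ to $\vs_w$ so that $2^{-j}F\la_\Omega$ passes each of $\vx_{w,j},\vy_{w,j},\vz_{w,j}$.
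\end{lemma}

\begin{proof}
To a vertex and a point of $\Omega$ we attach a sequence $\theta\in\{0,1\}^{\{1,2,\dots\}}$. It is $(\xi_{\langle w,i\rangle})_{i\ge1}$, except that its first $j$ terms are replaced by $1^j$ at $\vx_{w,j}$, by $0^{j-1}1$ on $K_j$, and by $0^j$ at $\vz_{w,j}$. The edge $\vx_{w,j-1}\to\vy_{w,j}$ changes the initial word $1^{j-1}0$ of $\theta$ to $0^{j-1}1$, so it applies the odometer. All other edges preserve $\theta$.

Summed over all edges, the distributions of $\theta$ at the start and at the end agree. Cancelling the edges which preserve $\theta$, we find that the sum of the initial distributions of $\theta$ on the edges $\vx_{w,j-1}\to\vy_{w,j}$ is invariant under the odometer. Its mass is $F$, since these are the edges leaving $\{\vx_{w,j}:j\ge0\}$. By unique ergodicity it is $F$ times the uniform measure. This gives the first assertion.

For the second one, let every read edge choose the new digit by a fair coin. The claim is then clear at $\vx_{w,j}$ and $\vy_{w,j}$. For each $i>j$ the vertex $\vz_{w,j}$ receives the mass $2^{-i}F$, distributed uniformly on the set where the digits at $\langle w,j+1\rangle,\dots,\langle w,i\rangle$ read $0\cdots01$. These contributions add up to $2^{-j}F\la_\Omega$.
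\end{proof}

\begin{proposition}\label{Plow}
Let $a\in[0,1)$ be lower semicomputable. In every dimension $d\ge5$ there is a rational polyhedral cost with $D=P=a$.
\end{proposition}

\begin{proof}
Write $a=\sup_{n\ge1}q_n$, where $q_n=\sum_{i\in A_n}2^{-i}$ and $A_n\subseteq\{1,\dots,n\}$ is computable in space $O(\log(n+2))$. To achieve this, run an enumeration of the dyadic rationals in $[0,a)$ for $\lfloor\log_2n\rfloor$ steps and take the largest one obtained, or $0$.

The network has $d-5$ registers, which are not used. It contains the counter of $0$, with $\vy_{0,n^2}=\vb_{n^2}$ for $n\ge1$, an edge $\vs_0\to\vx_{0,0}$, and a pay loop at $\vs_0$. Each $\vb_{n^2}$ has ladders, and for $i\in A_n$ these are joined to the port $\vs_{n^2+i}$ by edges $\vu_i\to\vs_{n^2+i}\to\vd_i$.

If a weak flow sends the mass $F$ into the counter, its cost is $1-F$. The port $\vb_{n^2}$ receives $2^{-n^2}F$ from the counter and $2^{-n^2}q_n$ from its ladder. Thus $F+q_n\le1$ for all $n$, and the cost is at least $a$.

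Conversely, send $(1-a)\la_\Omega$ through the counter and $a\la_\Omega$ through the pay loop. Send $2^{-n^2-i}\la_\Omega$ from $\vs_{n^2+i}$ to $\vb_{n^2}$ and back for each $i\in A_n$, and fill up the ports by their skip loops. This is a moderate flow of cost $a$. Proposition \ref{Preal} gives $a\le P_0=D\le P\le a$.
\end{proof}

\begin{proposition}\label{Parith}
From a $\Pi_n$ formula, $n\ge1$, defining a set $S\subseteq\{1,2,\dots\}$ one can compute a rational polyhedral cost in dimension $n+6$ with
$$D=0,\qquad P=\sum_{k\in S}4^{-k},$$
and such that $P$ is attained.
\end{proposition}

\begin{proof}
{\bf The forest.} Bring the formula into the form
$$k\in S\iff\forall l_1\,\neg\,\forall l_2\,\neg\cdots\forall l_n\,\neg\,R(k,l_1,\dots,l_n),$$
where $R$ has bounded quantifiers only. Then $R$ can be evaluated in space linear in the binary length of its arguments. A \emph{node} of depth $i\le n$ is a tuple $(k,l_1,\dots,l_i)$ with $k\ge1$; for $i=n$ we require in addition $R(k,\lfloor l_1/2\rfloor,\dots,\lfloor l_n/2\rfloor)$. The children of a node are the nodes which extend it by one entry. A child is a \emph{blocker} if its last entry is even and a \emph{mixer} if it is odd.

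Call a node \emph{true} if it has no true child. The root $(k)$ is true exactly when $k\in S$. The children with last entries $2l$ and $2l+1$ have the same truth value, so a false node has both a true blocker and a true mixer among its children.

We identify nodes with integers. The root $(k)$ is $2k$, and the child of $w$ with last entry $l$ is $2\langle w,l\rangle+1$. This coding is injective, can be undone in linear space, and the children of $w$ are at least $w+2$.

\medskip\noindent{\bf The network.} There are $n+1$ registers. Each node $w$, of depth $i$ say, has ladders at $\vs_w$, a loop ``raise $t_i$'' at $\vs_w$, which we call its \emph{gate}, and its counter. We let $\vy_{w,j}=\vb_{w+j}$ whenever $w+j$ is a blocker child of $w$. The counter of $w$ is fed as follows.
\begin{itemize}
\item[-] If $w$ is a root, there is a pay edge $\vs_w\to\vx_{w,0}$.
\item[-] If $w$ is a blocker, there are edges $\vs_w\to\vb_w\to\vx_{w,0}$.
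\item[-] If $w$ is a mixer with parent $v$, there are edges $\vs_w\to\vd_{w-v}$ and $\vu_{w-v}\to\vx_{w,0}$ to and from the ladders at $\vs_v$. Both carry the operation ``reset $t_{i-1}$''.
\end{itemize}
A vertex is named by its type and at most two integers bounded by its height, and the requirements on networks and on counters are satisfied.

\medskip\noindent{\bf Every flow evaluates the formula.} Fix a flow and let $F_w$ be the mass entering $\vx_{w,0}$. Let $G_w$ be the set of vertices of the counters and ladders of $w$ and of its descendants. If $w$ is not a root, exactly one edge enters $G_w$, ending at $\vx_{w,0}$, and exactly one leaves it, starting at $\vs_w$. Both therefore carry the mass $F_w$. If $w$ is a root, no edge enters or leaves $G_w$.

Let $g_w$ be the mass on the gate of $w$. Counting the mass which leaves $\vs_w$ gives
\begin{equation}\label{source}
g_w+F_w+\sum_{w'\text{ mixer child of }w}F_{w'}=2^{-w}.
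\end{equation}
For a blocker child $w'$ of $w$, count the mass which enters $\vb_{w'}$. By Lemma \ref{Lcount},
\begin{equation}\label{block}
2^{-(w'-w)}F_w+F_{w'}\le2^{-w'}.
\end{equation}

We claim that $F_w=2^{-w}$ for true nodes and $F_w=0$ for false ones. Assume this for the nodes of depth $i+1$; the assumption is empty for $i=n$. A false node $w$ of depth $i$ has a true blocker, so $F_w=0$ by \eqref{block}.

Let $H$ be the complement of the union of the sets $G_w$ over the false nodes $w$ of depth $i$. No mass enters or leaves $H$. An edge which resets $t_i$ belongs to a mixer $w'$ of depth $i+1$ and carries the mass $F_{w'}$. If this mass is positive, then $w'$ is true, its parent is false, and the edge lies outside of $H$. So the flow never decreases $t_i$ within $H$. The total increment of $t_i$ within $H$ is zero, because the flow is balanced at each vertex. A gate increases $t_i$ strictly, hence $g_w=0$ for every true node $w$ of depth $i$. All children of such a node are false, and \eqref{source} gives $F_w=2^{-w}$.

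This proves the claim. In particular every flow has the cost $\sum_{k\in S}4^{-k}$.

\medskip\noindent{\bf A moderate flow.} For each true node $w$ send $2^{-w}\la_\Omega$ from $\vs_w$ along the feeding edges and back through the counter, as in Lemma \ref{Lcount}. For a true mixer whose parent $v$ has depth $i$, this route passes down one ladder to $\vs_v$ and up the other. We use the two resets to give $t_i$ the density $2(1-t)$ on the way down and the density $2t$ on the way up. The other coordinates stay uniform and independent of $t_i$.

Let $v$ be a false node of depth $i$. Its true mixers have a total mass $\eps2^{-v}$ with $0<\eps\le\frac12$. In order that $\vs_v$ have the throughput $2^{-v}\la_\Omega$, the gate of $v$ has to carry the density $2^{-v}(1-2\eps t)$ in the register $t_i$ to the density $2^{-v}(1-2\eps(1-t))$. The distribution function of the first exceeds that of the second by $2^{1-v}\eps\,t(1-t)$. So the increasing rearrangement moves every $t\in(0,1)$ strictly upwards, as a gate requires.

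A port $\vb_w$ is used by the route of $w$ or by that of its parent, with the measure $2^{-w}\la_\Omega$ in either case. It is never used by both, since they are not both true. The unused ports are filled by their skip loops. A ladder vertex of height $h$ has throughput at most $\sum_{w\ge h}2\cdot2^{-w}\la_\Omega=4\cdot2^{-h}\la_\Omega$. We have obtained a moderate flow.

Finally, letting all the mass of every port go round its gate or its skip loop without any change is a moderate weak flow of cost zero. Proposition \ref{Preal} and $D=P_0$ now give the assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} (ii)]
Multiplying a cost by a positive rational multiplies $D$ and $P$ by it. Values can also be added. Given $m$ costs of the same dimension, cut the cube into $m$ equal slabs, put a rescaled copy of $m$ times the $i$-th cost on the $i$-th diagonal pair of slabs, and put $\infty$ elsewhere. Both $P$ and $P_0=D$ are additive under this construction.

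The number $b-a$ is computable from $\emptyset^{(n)}$. Separating its even and odd binary digits we write
$$b-a=2^M\Big(\sum_{k\in S_1}4^{-k}+2\sum_{k\in S_2}4^{-k}\Big),$$
where $S_1,S_2$ are computable from $\emptyset^{(n)}$ and hence are $\Pi_{n+1}$ sets. Proposition \ref{Parith} yields the pair of values $(0,b-a)$ in dimension $n+7$. Proposition \ref{Plow}, after scaling, yields $(a,a)$. Their sum is $(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Theorem \ref{T2} (i), both questions can be decided in dimension $d$ from $\emptyset^{(2d+2)}$, uniformly in $d$. Conversely, given a sentence of arithmetic, apply Proposition \ref{Parith} to the set $S$ which is $\{1,2,\dots\}$ if the sentence holds and empty otherwise. The sentence is false if and only if $P=D$. It is also false if and only if the set $\{c=0\}$ carries a transport plan, i.e.\ if and only if the cost which is $0$ on this set and $\infty$ elsewhere has a finite primal value.
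\end{proof}

It remains to turn networks into polyhedral costs. We encode stacks by piecewise affine maps, as Moore did in \cite{Moo90}. The point requiring care is that all the mass which is in transit through the computation must fit under a bounded density.

\begin{proof}[Proof of Proposition \ref{Preal}]
{\bf Step 1: the machine.} Consider a nondeterministic machine with finitely many states, five stacks and $r$ registers. A stack is an infinite binary sequence, identified with a point of $[0,1]$. An \emph{instruction} leads from one state to a different one. It pushes a given bit $a$ on a stack, $x\mapsto(x+a)/2$, or pops a given bit if it is on top, $x\mapsto2x-a$, or performs a skip, pay, raise or reset. By adding states we arrange that there is at most one instruction for each ordered pair of states.

Stack 1 holds the height of a port in unary. Stacks 2 and 3 simulate a work tape in the usual way, with end markers below which nothing is inspected. Stack 4 holds the digits $\xi$, and stack 5 is auxiliary. The ports $\vs_h$ and $\vb_h$ are represented by two \emph{port states}, with stack 1 beginning with $1^h0$. Any other vertex is represented by a third special state, with its name on the work tape. Starting from a vertex, the machine runs the following routine, during which it avoids these three states.
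\begin{itemize}
\item[(a)] If the vertex is a port, set up an empty work tape and pop $1^h0$, counting the ones in binary. The tape now holds the name of the port.
\item[(b)] List the outgoing edges, choose one, and perform its operation. To reach $\xi_p$, move $p$ bits from stack 4 to stack 5 one at a time, and return them afterwards. A read which meets the wrong digit has no continuation. Then replace the content of the tape by the name of the end point.
\item[(c)] If the end point is a port of height $h$, push $0$ and then $h$ ones on stack 1, counting down in binary, and remove the work tape. Enter the state which represents the end point.
\end{itemize}

{\bf Step 2: the cost.} Take one copy of $[0,1]^{r+5}$ for each state. Give it the measure $2\la$ for the two port states and $M\la$ for all other states, where the integer $M$ is chosen in Step 4. A port of height $h$ then has the mass $2^{-h}$. Each instruction defines a rational cell in the product of two of these cubes. For every state except the port states we also allow the diagonal of its cube, which we call \emph{resting}. The cost is $1$ on the pay cells, $0$ on the other cells, and $\infty$ elsewhere.

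To pass to the unit cube, arrange the copies as slabs with widths proportional to their masses, and multiply the cost by the total mass. This gives an equivalent rational polyhedral problem with Lebesgue marginals. The only essential proper faces of the cells are the faces of the raise cells on which $t_i$ is unchanged. So the elements of $\Pi_0$ are the finite plans of the machine in which a raise need not be strict. The two remaining steps apply to both versions without change.

\medskip{\bf Step 3: from plans to flows.} Remove the resting mass from a finite plan. What is left has two equal marginals, and on the port states these still equal $2\la$. Consider the stationary Markov chain with this two-step distribution, and let $A$ be the set of points which represent vertices. By Poincar\'e recurrence almost every path which starts in $A$ returns to $A$, and the first return preserves the restriction of the stationary measure to $A$.

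Until it returns, the path executes the routine for one edge $e$. Let $\sigma_e$ be the joint distribution of the contents of stack 4 and the registers at the start and at the return, on the event that $e$ is executed. These measures form a flow. Its cost is at most that of the plan, since the occupation measure of the excursions from $A$ is dominated by the stationary measure. This proves (i).

\medskip{\bf Step 4: from flows to plans.} Let a moderate flow be given. For each edge $e$, run the routine for $e$ with the initial and final point of $\Omega$ distributed according to $\sigma_e$. The unused parts of stacks 1, 2, 3 and the whole of stack 5 are taken uniform and independent. Let $\pi'$ be the sum, over all edges and all steps of these runs, of the joint distributions of the points before and after the step. Since the flow is balanced at each vertex, the two marginals of $\pi'$ agree. On the port states they equal $2\la$. We have to bound their density on the other states.

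A terminating computation in logarithmic space takes polynomial time. So there is a constant $K$, computable from the network, for which the following estimates hold.

There are at most $(h+2)^K$ edges starting at height $h$, and for each of them part (b) takes at most $(h+2)^K$ steps. At each step the content of the work tape is determined by the edge and has $O(\log(h+2))$ bits. The distribution of stacks 4, 5 and the registers arises from one of the marginals of $\sigma_e$ by moving bits between the two stacks, which preserves Lebesgue measure, with at most one bit held in the state. Both marginals are at most $8\cdot2^{-h}\la_\Omega$. Hence the density at each step is at most $(h+2)^K2^{-h}$. Part (b), including the visits to vertices which are not ports, thus contributes a density of at most
$$\sum_{h\ge0}(h+2)^{3K}2^{-h}.$$

Next consider parts (a) and (c) at a port of height $h$, while the binary count equals $i$. All edges together carry the measure $2^{-h}\la_\Omega$ through these steps. There are at most $(i+2)^K$ of them, the work tape has $O(\log(i+2))$ bits, and stack 1 is uniformly distributed among the sequences beginning with $1^{h-i}0$. The density at each step is therefore at most $(i+2)^K2^{-i}$. For fixed $i$ these sets of sequences are disjoint for different $h$. (The steps after the final $0$ is popped, or before it is pushed, are counted with part (b).) With two kinds of ports, parts (a) and (c) contribute at most
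$$4\sum_{i\ge0}(i+2)^{2K}2^{-i}.$$

Let $M$ exceed the sum of the two bounds; it does not depend on the flow. Adding resting mass completes $\pi'$ to a transport plan, whose cost is that of the flow. This proves (ii).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AP03} L.~Ambrosio and A.~Pratelli. Existence and stability results in the $L^1$ theory of optimal transportation. In \emph{Optimal Transportation and Applications}, Lecture Notes in Math.\ 1813, 123--160. Springer, 2003.

\bibitem{AM98} E.~Asarin and O.~Maler. Achilles and the Tortoise climbing up the arithmetical hierarchy. \emph{J.\ Comput.\ System Sci.} 57 (1998), 389--398.

\bibitem{BB16} M.~Bardelloni and S.~Bianchini. The decomposition of optimal transportation problems with convex cost. \emph{Bull.\ Inst.\ Math.\ Acad.\ Sin.} 11 (2016).

\bibitem{BLS12} M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer. A general duality theorem for the Monge--Kantorovich transport problem. \emph{Studia Math.} 209 (2012), 151--167. arXiv:0911.4347.

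\bibitem{BLS10} M.~Beiglb\"ock, C.~L\'eonard and W.~Schachermayer. On the duality theory for the Monge--Kantorovich transport problem. arXiv:1010.5403, 2010.

\bibitem{BNT17} M.~Beiglb\"ock, M.~Nutz and N.~Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann.\ Probab.} 45 (2017), 3038--3074.

\bibitem{BP12} M.~Beiglb\"ock and A.~Pratelli. Duality for rectified cost functions. \emph{Calc.\ Var.\ Partial Differential Equations} 45 (2012), 27--41.

\bibitem{BS11} M.~Beiglb\"ock and W.~Schachermayer. Duality for Borel measurable cost functions. \emph{Trans.\ Amer.\ Math.\ Soc.} 363 (2011), 4203--4224.

\bibitem{BD18} S.~Bianchini and S.~Daneri. On Sudakov's type decomposition of transference plans with norm costs. \emph{Mem.\ Amer.\ Math.\ Soc.} 251 (2018).

\bibitem{BW81} J.~M.~Borwein and H.~Wolkowicz. Facial reduction for a cone-convex programming problem. \emph{J.\ Austral.\ Math.\ Soc.\ Ser.\ A} 30 (1981), 369--380.

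\bibitem{DM18} H.~De March. Quasi-sure duality for multi-dimensional martingale optimal transport. arXiv:1805.01757, 2018.

\bibitem{HM10} M.~Hochman and T.~Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. \emph{Ann.\ of Math.} 171 (2010), 2011--2038.

\bibitem{Kel84} H.~G.~Kellerer. Duality theorems for marginal problems. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 67 (1984), 399--432.

\bibitem{LBK23} Y.~Lee, H.~Boche and G.~Kutyniok. Computability of optimizers. arXiv:2301.06148, 2023.

\bibitem{Moo90} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys.\ Rev.\ Lett.} 64 (1990), 2354--2357.

\bibitem{Rog67} H.~Rogers, Jr. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.

\bibitem{Sud79} V.~N.~Sudakov. Geometric problems in the theory of infinite-dimensional probability distributions. \emph{Proc.\ Steklov Inst.\ Math.} 141 (1979).

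\bibitem{TSKN} B.~Ta\c{s}kesen, S.~Shafieezadeh-Abadeh, D.~Kuhn and K.~Natarajan. Discrete optimal transport with independent marginals is \#P-hard. \emph{SIAM J.\ Optim.} 33 (2023).

\bibitem{Ton26} D.~Toneian. Measurable universality and selection in optimal transport. arXiv:2611.37551, 2026.

\bibitem{ZW01} X.~Zheng and K.~Weihrauch. The arithmetical hierarchy of real numbers. \emph{Math.\ Log.\ Q.} 47 (2001), 51--65.

\end{thebibliography}

\end{document}
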